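# Measure-conditional Discriminators Make Gradient Descent-Ascent Converge at Every Learning-Rate Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that conditioning the discriminator on the generator's output distribution removes the need for timescale separation in adversarial training. Consider any analytic nonconvex-concave game, and add almost any linear term, however small, to the generator's loss. With a conditioned discriminator of finite width, simultaneous stochastic gradient descent-ascent then converges almost surely to a critical point of the max function. This holds for the last iterate, from every initialization, and for every ratio of the two learning rates, whereas an unconditioned discriminator can fail at all ratios. Non-identifiable generators require one additional scalar input. The discriminator need not represent its optimum, which may be discontinuous: it only has to exceed a Moreau envelope.

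## 1 Introduction

Generative adversarial networks (GANs) [11] are trained by gradient descent-ascent (GDA), and their behavior depends strongly on the ratio of the discriminator's learning rate to the generator's. Convergence theory for nonconvex generators asks for a large ratio [13, 17], and this is not an artifact of the proofs. Local convergence can require a ratio of the order of the inner condition number [15]. Under a Polyak–Łojasiewicz condition, global convergence can require its square [12]; see also [20]. For unregularized Wasserstein GANs (WGANs), no fixed ratio is enough [19].

Yang, Meng and Karniadakis [25] proposed the *measure-conditional discriminator*, which receives the generated distribution as an additional input. Its optimum is a single function that does not move during training. They observed that training becomes nearly insensitive to the balance between the two players. Their theorem, however, concerns only the approximation of continuous functions of measures. It does not address training, and it does not cover the WGAN optimum, which is discontinuous at the target.

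Here we prove that conditioning does remove the dependence on the ratio, in generic nonconvex-concave games. The main idea is to replace the stationary optimum by a weaker stationary target, which we call a *certificate*. Any certificate gives a global Lyapunov function at every ratio, and generically a network of finite width contains an exact certificate. Our scheme differs from that of [25] in two ways: only the output weights of the discriminator are trained, and the generator does not differentiate through the conditioning input.

The closest results we know are those of Fujimoto, Ariu and Abe [9, 10] on matrix games in which one player reacts to the other's last action. They prove local convergence results, and global convergence for matching pennies. Their dynamics differ from ours, and we do not settle their conjecture for general matrix games. Learned best responses also appear in hyperparameter optimization [18]. Other remedies change the optimizer. Optimism [2] treats bilinear games, but with vanishing steps it inherits the spurious attractors of GDA [14]. Adaptive methods create the timescale separation automatically [16]. Methods with proximal centers and tuned regularization [26, 27] attain the optimal worst-case deterministic complexity [27]. We know of no earlier result giving global convergence of GDA at an arbitrary fixed ratio for generic nonconvex-concave games.

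Our proofs borrow several tools. The Moreau envelope is used as a potential in [3, 17]. Adding a squared parameter error to a Lyapunov function is classical in adaptive control [21], and so is gluing local feedback laws in nonlinear control [1]. Genericity under linear perturbations follows [6]. Certificates are related to the nonlinear multipliers that close duality gaps in [23].

Section 2 introduces certificates through an example. Section 3 describes the discriminator and the training scheme. Section 4 states the convergence theorems, and Section 5 treats convergence to the target in WGANs. Section 6 discusses what remains open. Proofs are in the Supplementary Material.

## 2 A Stationary Target That Need Not Be Optimal

We study the game
$$
\min_{\theta\in\Theta}\Phi(\theta),\qquad \Phi(\theta)=\max_{y\in Y}V(\theta,y),
$$
under the following standing assumption.

**(A1)** The sets $\Theta\subset\mathbb R^n$ and $Y\subset\mathbb R^d$ are compact and convex, and $Y$ contains the ball of radius $c_Y>0$ about $0$. The function $V$ is $C^2$ on $\mathbb R^n\times\mathbb R^d$ and concave in $y$.

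In a GAN, $P_\theta=(G_\theta)_\#\mathcal N$ is the generated distribution, $\mathcal N$ is the noise distribution, and $Q$ is the target. The discriminator is $x\mapsto\langle y,g(x)\rangle$ for a feature map $g$, and
$$
V(\theta,y)=\mathbb E_{x\sim P_\theta}\,\ell_1(\langle y,g(x)\rangle)+\mathbb E_{x\sim Q}\,\ell_2(\langle y,g(x)\rangle)+R(\theta). \tag{1}
$$
Here $\ell_1,\ell_2$ are concave and $R$ is an optional regularizer. This includes the logistic, Wasserstein and KL losses. The generator may be nonlinear in $\theta$.

The *critical set* $S$ consists of the $\theta\in\Theta$ at which the directional derivative $\Phi'(\theta;\theta'-\theta)$ is nonnegative for all $\theta'\in\Theta$. We write $s(\theta)=\operatorname{dist}(\theta,S)$.

### 2.1 No Learning-Rate Ratio Helps: An Illustrative Example

Take the one-dimensional weight-clipped WGAN of [2, 25], and add a concave term and a linear term:
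$$
V(\theta,y)=\theta y-\tfrac14\theta^2+a\theta,\qquad \Theta=Y=[-1,1],\qquad |a|\le\tfrac14. \tag{2}
$$
Then $\Phi=|\theta|-\theta^2/4+a\theta$ and $S=\{0\}$. Run projected GDA with constant learning rates $\eta$ for $\theta$ and $\gamma\eta$ for $y$.

Suppose $\theta_t\to0$. The update for $\theta$ then forces $y_t\to-a$, so the projections are eventually inactive. From that time on, $\gamma\theta_t^2+(y_t+a)^2$ increases by at least $\gamma\eta\theta_t^2$ per step. Hence, for every $\gamma$ and $\eta$, GDA fails to reach the minimizer unless it lands exactly on $(0,-a)$.

The stationary optimum of this game is $y=\operatorname{sgn}\theta$, which no continuous network represents.

### 2.2 Benefits of Exceeding the Moreau Envelope

Fix $\rho>0$ with $\nabla^2_{\theta\theta}V\succeq-\rho I$ on $\Theta\times Y$. For $u\in\mathbb R^n$, the Moreau envelope is
$$
M(u)=\min_{\theta\in\Theta}\big\{\Phi(\theta)+\rho|\theta-u|^2\big\}.
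$$
The objective is strongly convex, and we denote its minimizer by $\pi u$. We use the following standard facts (see [3]). The map $\pi$ is Lipschitz, and $\nabla M(u)=2\rho(u-\pi u)$. On $\Theta$ we have $M\le\Phi$, and
$$
\theta\in S\iff \pi\theta=\theta\iff M(\theta)=\Phi(\theta). \tag{3}
$$

**Definition.** A map $v:\Theta\to Y$ is a *certificate* if $V(\theta,v(\theta))\ge M(\theta)$ for all $\theta\in\Theta$.

The stationary optimum is a certificate, but a certificate has to be optimal only on $S$. In (2) we may take $\rho=1/2$, so that $M(\theta)\le\theta^2/2$. The affine map $v(\theta)=-a+3\theta/4$ gives $V(\theta,v(\theta))=\theta^2/2$ and is therefore a certificate.

To see why certificates matter, define
$$
\mathcal E(\theta,y)=\tfrac\rho2|\theta-\pi\theta|^2+\Phi(\pi\theta)-V(\pi\theta,y).
$$
This function is nonnegative on $\Theta\times Y$. It vanishes exactly when $\theta\in S$ and $y$ is optimal against $\theta$. Weak convexity in $\theta$ and concavity in $y$ give
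$$
\begin{aligned}
\langle\nabla_\theta V(\theta,y),\pi\theta-\theta\rangle&\le V(\pi\theta,y)-V(\theta,y)+\tfrac\rho2|\theta-\pi\theta|^2\\
&=M(\theta)-V(\theta,y)-\mathcal E(\theta,y),\\
\langle\nabla_yV(\theta,y),y-v(\theta)\rangle&\le V(\theta,y)-V(\theta,v(\theta)).
\end{aligned} \tag{4}
$$
The first inner product measures how the generator's step changes $M$. The second measures how the discriminator's step changes its distance to $v$. In their sum the uncontrolled value $V(\theta,y)$ cancels, and for a certificate what remains is at most $-\mathcal E$. The ratio of the learning rates affects only the weight given to the second distance.

## 3 Measure-conditional Discriminator in Gradient Descent-Ascent

Let $z:\mathbb R^n\to\mathbb R^m$ be a $C^2$ map. In a GAN it is the vector of pooled features $z(\theta)=\mathbb E_{P_\theta}[f]$, which we assume is computed exactly. Let $h\in C^2(\mathbb R)$ be a non-polynomial activation. Let $(\alpha_j,\beta_j)_{j\ge1}$ be a dense sequence in $\mathbb R^{m+1}$, as independent Gaussian draws almost surely are. At width $N$ we set
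$$
\kappa(\theta)=\Big(1,\ \big(h(\langle\alpha_j,z(\theta)\rangle+\beta_j)\big)_{j=1}^N\Big),\qquad D_{mc}(x,P_\theta)=\langle W\kappa(\theta),g(x)\rangle .
$$
The trainable parameter is $W\in\mathbb R^{d\times(N+1)}$, with the Frobenius norm. As in [25], $D_{mc}$ is a function of $\mathbb E_{P_\theta}[f]$ and $g(x)$.

Write $\kappa_t=\kappa(\theta_t)$ and $y_t=W_t\kappa_t$. Let $(p_t,q_t)$ be gradient estimates that satisfy, given the past $\mathcal F_t$,
$$
\mathbb E[(p_t,q_t)\mid\mathcal F_t]=(\nabla_\theta V,\nabla_yV)(\theta_t,y_t),\qquad \mathbb E[|p_t|^2+|q_t|^2\mid\mathcal F_t]\le\sigma^2 .
$$
Fix deterministic steps $\eta_t>0$ and a ratio $\gamma>0$. Starting from any $\theta_0\in\Theta$ and any $W_0$ with $y_0\in Y$, training is
$$
\theta_{t+1}=\Pi_\Theta(\theta_t-\eta_tp_t),\qquad W_{t+1}=\Pi_{t+1}\big(W_t+\gamma\eta_t\,q_t\kappa_t^\top\big). \tag{5}
$$
Here $\Pi_t$ is the Euclidean projection onto $\{W:W\kappa_t\in Y\}$. It clips the discriminator currently in use:
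$$
\Pi_t(W)=W+\big(\Pi_Y(W\kappa_t)-W\kappa_t\big)\kappa_t^\top/|\kappa_t|^2 .
$$
For $N=0$, scheme (5) is ordinary projected stochastic GDA. The scheme never uses $\rho$, $M$ or a certificate.

We need two more assumptions. The first says that $z$ records what the discriminator can see of the generator.

**(A2)** For all $\theta,\theta'\in\Theta$, $y\in Y$ and $\xi\in\mathbb R^n$:

1. If $z(\theta)=z(\theta')$, then $\nabla_yV(\theta,y)=\nabla_yV(\theta',y)$.
2. If $Dz(\theta)\xi=0$, then $D_\theta\nabla_yV(\theta,y)\xi=0$.

**(A3)** The sets $\Theta,Y$ and the restriction of $V$ to $\Theta\times Y$ are definable in an o-minimal expansion of the real field [5].

In any game, $z(\theta)=\theta$ satisfies (A2). Assumption (A3) holds whenever $V$ is real-analytic and $\Theta,Y$ are semialgebraic, for instance boxes or balls. For analytic GANs, such as those with a tanh network as generator, finitely many pooled features always suffice.

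**Proposition 3.1.** *In (1), let $G$ be real-analytic jointly in the parameter and the noise, and let $g,\ell_1,\ell_2,R$ be real-analytic. Let $\mathcal N,Q$ have compact support, and let $\Theta,Y$ be semialgebraic. Let $f_1,f_2,\dots$ be real-analytic functions whose span is dense in $C^1$ on every ball, such as the monomials. Then (A3) holds, and $z=(\mathbb E_{P_\theta}[f_j])_{j\le m}$ satisfies (A2) for all large $m$.*

## 4 Convergence Property

For $a\in\mathbb R^n$, the *tilted game* is $V(\theta,y)+\langle a,\theta\rangle$. Weight decay toward a random point produces such a tilt. A critical point of the tilted game is critical for the original game up to an error $|a|$.

**Theorem 4.1.** *Assume (A1)–(A3). For Lebesgue-almost every $a$, the following holds with $V,\Phi,S$ referring to the tilted game.*

*The set $S$ is finite. If $z$ is injective on $S$, there is a finite $N_0$ such that, for every width $N\ge N_0$, every ratio $\gamma>0$ and every initialization, scheme (5) has these properties.*

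*(i) If $\sum\eta_t=\infty$ and $\sum\eta_t^2<\infty$, then almost surely $\theta_t$ converges to a point of $S$ and*
$$
\Phi(\theta_t)-V(\theta_t,y_t)\to0 .
$$

*(ii) If $\eta_t=T^{-1/2}$ for $t<T$, then $\frac1T\sum_{t<T}\mathbb E\,s(\theta_t)^2\le C/\sqrt T$.*

*(iii) With exact gradients and a constant step $\eta\le\eta_0$, both conclusions of (i) hold, and $\sum_{t\ge0}s(\theta_t)^2\le C/\eta$.*

*The constants $C$ and $\eta_0>0$ may depend on the tilted game, the features, $\gamma$, $\sigma$ and the initialization.*

Injectivity on $S$ is automatic if $z$ determines $\theta$. For a non-identifiable generator, append the single coordinate $\langle b,\theta\rangle$ to $z$. This preserves (A2), and it separates the finite set $S$ for almost every $b$.

The width $N_0$ does not depend on $\gamma$. The effective ratio $\gamma\max|\kappa|^2$ may therefore be arbitrarily small, so the width does not hide a timescale separation.

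Parts (ii) and (iii) reach accuracy $\varepsilon$ in $O(\varepsilon^{-4})$ and $O(\varepsilon^{-2})$ steps, which are the usual exponents for smooth minimization. Since our constants depend on the instance, this does not conflict with the worst-case lower bound in [27].

Without the tilt, (A3) or injectivity, convergence still holds on average to any prescribed accuracy.

**Theorem 4.2.** *Assume (A1) and the first part of (A2). For every $\varepsilon>0$ there is $N_0$ with the following property. For all $N\ge N_0$, all $\gamma>0$ and all initializations, scheme (5) with $\eta_t=T^{-1/2}$ satisfies*
$$
\frac1{8\rho T}\sum_{t<T}\mathbb E|\nabla M(\theta_t)|^2\le\frac1T\sum_{t<T}\mathbb E\,\mathcal E(\theta_t,y_t)\le\varepsilon+\frac C{\sqrt T},
$$
*where $C$ does not depend on $T$.*

The generator in [25] also differentiates through the conditioning input. This amounts to GDA on $F(\theta,W)=V(\theta,W\kappa(\theta))$, and we can treat it when the stationary optimum is representable. Call $W$ *feasible* if $W\kappa(\theta)\in Y$ for all $\theta\in\Theta$.

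**Proposition 4.3.** *Assume (A1). Let $\mathcal W$ be a compact convex set of feasible matrices that contains some $\bar W$ with $F(\cdot,\bar W)=\Phi$ on $\Theta$. Run projected stochastic GDA on $F$ over $\Theta\times\mathcal W$ at any ratio. Use unbiased gradients with bounded conditional second moments, and steps as in Theorem 4.1(i). Then almost surely $s(\theta_t)\to0$ and $\Phi(\theta_t)-F(\theta_t,W_t)\to0$.*

## 5 Convergence to the Target in Wasserstein GANs

For the unregularized WGAN,
$$
V(\theta,y)=\langle y,r(\theta)\rangle,\qquad r(\theta)=\mathbb E_Q[g]-\mathbb E_{P_\theta}[g].
$$
We condition on $z=r$. Let $Z=\{\theta\in\Theta:r(\theta)=0\}$, and suppose $\bar r=\max_\Theta|r|>0$. The next result uses no tilt and no extra input, and $Z$ may be a continuum.

**Theorem 5.1.** *Assume (A1), $Z\neq\emptyset$, and $|r(\theta)|\ge\lambda\operatorname{dist}(\theta,Z)$ on $\Theta$ for some $\lambda>0$. Let the steps be as in Theorem 4.1(i).*

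*(a) If $S=Z$, then at all sufficiently large widths $r(\theta_t)\to0$ almost surely, for every ratio and initialization.*

*(b) If $2\rho\bar r\le c_Y\lambda^2$, the same conclusion holds for the features $\kappa=(1,r)$. Moreover, if $W_0=0$,*
$$
\sum_t\eta_t\,\mathbb E|r(\theta_t)|^2\le\frac{\bar r}{c_Y}\Big[\operatorname{dist}(\theta_0,Z)^2+\frac{d\,c_Y^2}{\gamma\bar r^2}+\sigma^2\big(1+\gamma+\gamma\bar r^2\big)\sum_t\eta_t^2\Big].
$$

If $P_\theta$ is weakly continuous in $\theta$ and equals $Q$ on $Z$, it follows that $P_{\theta_t}\to Q$ weakly. The discriminator in (b) is a full-matrix version, with a bias, of the one in the illustrative example of [25]. Its hypothesis on $\rho$ holds whenever $r$ is sufficiently close to affine.

## 6 Summary and Discussion

A measure-conditional discriminator of finite width makes GDA converge at every learning-rate ratio in generic nonconvex-concave games. What training needs is a stationary target above the Moreau envelope. Such a target also gives the conditioned game a pure Nash equilibrium, which ordinary GANs may lack [7]. Indeed, if $\bar W\kappa$ is a certificate and $\theta^*$ minimizes $\Phi$, then for all $\theta\in\Theta$ and all feasible $W$,
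$$
F(\theta,\bar W)\ge M(\theta)\ge\Phi(\theta^*)\ge F(\theta^*,W).
$$

Some genericity is needed for a continuous certificate to exist. On two unit discs, let
$$
V=y_1(\theta_1^2-\theta_2^2)+2y_2\theta_1\theta_2-|\theta|^2/2 .
$$
Then $\Phi=|\theta|^2/2$, so $M\ge0$. For every continuous $v$, however, $V(\theta,v(\theta))$ has a negative average over small circles about the origin.

The limit in Theorem 4.1 is a critical point, and we do not claim that it is a local minimum. We give no general bound on $N_0$, which may be exponential in the dimension. Three extensions remain open: trained hidden layers, minibatch estimates of $z$, and differentiation through the conditioning input when the optimum is not representable.

## 7 Supplementary Material

We first prove six lemmas and then deduce the results of the main text. The letters $c,C$ denote positive constants that may change from line to line.

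### 7.1 The Lyapunov Function

In this subsection $\kappa$ may be any Lipschitz map on $\Theta$ with $1\le|\kappa|\le\bar\kappa$, and $Y$ need not contain a ball. Fix a feasible $\bar W$ and define
$$
\mu(\theta)=V(\theta,\bar W\kappa(\theta))-M(\theta),\qquad L_t=\frac{M(\theta_t)-\min_\Theta M}{2\rho}+\frac{\|W_t-\bar W\|^2}{2\gamma}.
$$
Thus $\bar W\kappa$ is a certificate exactly when $\mu\ge0$. We write $\mathcal E_t=\mathcal E(\theta_t,y_t)$ and $\mu_t=\mu(\theta_t)$. The symbol $\Delta$ denotes the increment from time $t$ to time $t+1$.

**Lemma 1.** *We have $\Delta L\le\eta_tI_t+X_t$, where*
$$
\begin{aligned}
I_t&=\langle p_t,\pi\theta_t-\theta_t\rangle+\langle q_t,y_t-\bar W\kappa_t\rangle,\\
X_t&=-\eta_t\langle p_t,\Delta\theta\rangle+\eta_t\langle q_t\kappa_t^\top,\Delta W\rangle-\tfrac12|\Delta\theta|^2-\tfrac1{2\gamma}\|\Delta W\|^2,
\end{aligned}
$$
*and $\mathbb E[I_t\mid\mathcal F_t]\le-\mathcal E_t-\mu_t$. Consequently, with $K=\frac12\sigma^2(1+\gamma\bar\kappa^2)$,*
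$$
\mathbb E[L_{t+1}\mid\mathcal F_t]\le L_t-\eta_t(\mathcal E_t+\mu_t)+K\eta_t^2, \tag{6}
$$
$$
\sum_{t<T}\eta_t\,\mathbb E[\mathcal E_t+\mu_t]\le L_0+K\sum_{t<T}\eta_t^2. \tag{7}
$$

*Proof.* Using $\pi\theta_t$ as a competitor in the definition of $M(\theta_{t+1})$ gives
$$
\frac{M(\theta_{t+1})-M(\theta_t)}{2\rho}\le\tfrac12|\theta_{t+1}-\pi\theta_t|^2-\tfrac12|\theta_t-\pi\theta_t|^2 .
$$
If $x^+$ is the projection of $x+e$ onto a closed convex set containing $\bar x$, then $\langle x^+-x-e,\,x^+-\bar x\rangle\le0$. Equivalently,
$$
\tfrac12|x^+-\bar x|^2-\tfrac12|x-\bar x|^2\le\langle e,x-\bar x\rangle+\langle e,x^+-x\rangle-\tfrac12|x^+-x|^2 .
$$
Apply this to the generator's step with $\bar x=\pi\theta_t$. Apply it to the discriminator's step with $\bar x=\bar W$, which is allowed because $\bar W$ is feasible. Dividing the second inequality by $\gamma$ and adding gives $\Delta L\le\eta_tI_t+X_t$.

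The bound on $\mathbb E[I_t\mid\mathcal F_t]$ is the sum of the inequalities in (4). Young's inequality gives $X_t\le\frac12\eta_t^2(|p_t|^2+\gamma\bar\kappa^2|q_t|^2)$, which proves (6). Summing and using $L_T\ge0$ proves (7). ∎

We also record a bound on the increments. Let $\nu_t=|p_t|+|q_t|$. Since $\Pi_{t+1}$ is nonexpansive and $W_t\kappa_t\in Y$,
$$
\|\Delta W\|\le\gamma\bar\kappa\eta_t|q_t|+\|\Pi_{t+1}W_t-W_t\|\le\gamma\bar\kappa\eta_t|q_t|+\|W_t\|\,|\Delta\kappa| .
$$
Together with $|\Delta\theta|\le\eta_t|p_t|$, this gives
$$
|\Delta\theta|+\|\Delta W\|+|\Delta y|\le C(1+\|W_t\|)\,\eta_t\nu_t. \tag{8}
$$

**Lemma 2.** *Suppose $\mu\ge0$, $\sum\eta_t=\infty$ and $\sum\eta_t^2<\infty$. Then almost surely $\mathcal E_t+\mu_t\to0$, $s(\theta_t)\to0$ and $\Phi(\theta_t)-V(\theta_t,y_t)\to0$. If $S$ is finite, $\theta_t$ converges almost surely.*

*Proof.* By (6), $L_t+K\sum_{j\ge t}\eta_j^2$ is a nonnegative supermartingale. Hence $\sup_t\|W_t\|<\infty$ almost surely.

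The quantity $e_t=\mathcal E_t+\mu_t\ge0$ is a Lipschitz function of $(\theta_t,y_t)\in\Theta\times Y$. By (8), there is an almost surely finite random constant $C'$ with
$$
|e_{t+1}^2-e_t^2|\le 2e_t|\Delta e|+|\Delta e|^2\le C'(\eta_te_t\nu_t+\eta_t^2\nu_t^2).
$$
We have $\mathbb E[\nu_t^2\mid\mathcal F_t]\le2\sigma^2$. With (7), this shows that $\sum\eta_te_t\nu_t$ and $\sum\eta_t^2\nu_t^2$ have finite expectation. Therefore $e_t$ converges almost surely. The limit is zero, because $\sum\eta_te_t<\infty$ almost surely while $\sum\eta_t=\infty$.

Every limit point of $(\theta_t,y_t)$ is thus a zero of $\mathcal E$, and compactness gives the next two claims. Finally $|\Delta\theta|\le\eta_t\nu_t\to0$. If $S$ is finite, $\theta_t$ can therefore approach only one of its points. ∎

### 7.2 Construction of Certificates

For $u\in\mathbb R^n$, the function $V(\theta,y)+\rho|\theta-u|^2$ is $\rho$-strongly convex in $\theta$ and concave in $y$. It has saddle points on $\Theta\times Y$, and the first component of each is $\pi u$. Let $\Lambda(u)$ be the set of second components. Every $y\in\Lambda(u)$ maximizes $V(\pi u,\cdot)$ on $Y$. Strong convexity gives
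$$
V(\theta,y)\ge M(\theta)+\tfrac\rho2|\theta-\pi\theta|^2\qquad\text{for }\theta\in\Theta,\ y\in\Lambda(\theta). \tag{9}
$$

We call a game *nondegenerate* if the following hold:

- The set $S$ is finite.
- For some $c_0>0$, we have $|\theta-\pi\theta|\ge c_0\,s(\theta)$ on $\Theta$.
- There is a selection $\hat y(u)\in\Lambda(u)$ that is $C^2$ on a neighborhood of $S$ in $\mathbb R^n$.

**Lemma 3.** *Under (A1) and (A3), the tilted game is nondegenerate for almost every $a$.*

*Proof.* We use two facts from [5]. A definable family of nonempty sets has a definable selection. A definable map on $\mathbb R^n$ is $C^2$ outside a closed set of measure zero.

In the untilted game, $\Lambda$ and $\Gamma(u)=2\rho(u-\pi u)$ are definable. Choose a definable selection $\hat y$ of $\Lambda$, and a closed null set $E$ outside which $\hat y$ and $\Gamma$ are $C^2$. Since $\Gamma:\mathbb R^n\to\mathbb R^n$ is Lipschitz, $\Gamma(E)$ is null. By Sard's theorem, so is the set of critical values of $\Gamma$ on $\mathbb R^n\setminus E$. Let $-a$ avoid both sets.

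The same $\rho$ serves for the tilted game. Completing the square shows that its maps are
$$
\pi^au=\pi\big(u-\tfrac a{2\rho}\big),\qquad\Lambda^a(u)=\Lambda\big(u-\tfrac a{2\rho}\big),\qquad\Gamma^a(u)=\Gamma\big(u-\tfrac a{2\rho}\big)+a .
$$
By (3), its critical set is the zero set of $\Gamma^a$. At each zero $\theta$, the point $\theta-a/(2\rho)$ lies outside $E$, and $D\Gamma^a(\theta)$ is invertible. So the zeros are isolated, and by compactness there are finitely many. Invertibility gives the linear lower bound near each zero, and compactness gives it elsewhere on $\Theta$. The required selection is $\hat y(\cdot-a/(2\rho))$. ∎

The selection $\hat y$ depends on $\theta$, while the discriminator sees only $z(\theta)$. The slack in (9) lets us remove this dependence.

**Lemma 4.** *Let the game be nondegenerate, let (A2) hold, and let $z$ be injective on $S$. Then each $z_*\in z(S)$ has an open neighborhood $O$, a $C^2$ map $v_*:O\to Y$ and a constant $c>0$ such that*
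$$
V(\theta,v_*(z(\theta)))\ge M(\theta)+c\,|z(\theta)-z_*|^2\qquad\text{for all }\theta\in\Theta\text{ with }z(\theta)\in O. \tag{10}
$$

*Proof.* Let $\theta_*\in S$ satisfy $z(\theta_*)=z_*$, and put $y_*=\hat y(\theta_*)$. The function
$$
H(\xi,\zeta)=V\big(\theta_*+\xi,\ \hat y(\theta_*+\zeta)\big)
$$
is $C^2$ near $(0,0)$. Since $y_*$ maximizes $V(\theta_*,\cdot)$ on $Y$, the function $H(0,\cdot)$ has a maximum at $0$. Taylor's theorem gives
$$
H(\xi,\zeta)=H(\xi,0)+\langle\zeta,B\xi\rangle-\tfrac12\langle\zeta,A\zeta\rangle+o(|\xi|^2+|\zeta|^2), \tag{11}
$$
where $A\succeq0$ and $B=D\hat y(\theta_*)^\top D_\theta\nabla_yV(\theta_*,y_*)$. By the second part of (A2), $B$ vanishes on the kernel of $Dz(\theta_*)$. Hence $B=B'Dz(\theta_*)$ for some matrix $B'$.

Put $\epsilon=\rho c_0^2/2$ and define, for $z$ near $z_*$,
$$
v_*(z)=\hat y\big(\theta_*+(A+\epsilon I)^{-1}B'(z-z_*)\big).
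$$
For $\theta=\theta_*+\xi\in\Theta$, the argument of $\hat y$ at $z=z(\theta)$ is $\theta_*+\zeta_\xi+o(|\xi|)$, where $\zeta_\xi=(A+\epsilon I)^{-1}B\xi$. The vector $\zeta_\xi$ maximizes
$$
\zeta\mapsto\langle\zeta,B\xi\rangle-\tfrac12\langle\zeta,A\zeta\rangle-\tfrac\epsilon2|\zeta|^2 .
$$
Comparing with $\zeta=\xi$ and using (11) twice, we obtain
$$
V(\theta,v_*(z(\theta)))\ge H(\xi,\xi)-\tfrac\epsilon2|\xi|^2-o(|\xi|^2).
$$
By (9) and nondegeneracy, $H(\xi,\xi)\ge M(\theta)+\epsilon|\xi|^2$ for small $\xi$. As $z$ is Lipschitz on $\Theta$, inequality (10) holds for $|\theta-\theta_*|<\delta$, for some $\delta>0$.

Now let $\theta\in\Theta$ satisfy $|\theta-\theta_*|\ge\delta$ and $z(\theta)=z_*$. Then $\theta\notin S$ by injectivity. By the first part of (A2), $V(\theta,\cdot)-V(\theta_*,\cdot)$ is constant on $Y$. Hence $V(\theta,y_*)=\Phi(\theta)>M(\theta)$, by (3).

By continuity and compactness, there is a small bounded neighborhood $O$ of $z_*$ such that $V(\theta,v_*(z(\theta)))-M(\theta)$ has a positive lower bound on $\{\theta\in\Theta:|\theta-\theta_*|\ge\delta,\ z(\theta)\in O\}$. Decreasing $c$ completes the proof. ∎

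**Lemma 5.** *Assume (A1) and the first part of (A2).*

*(a) For every $\varepsilon>0$, all sufficiently large widths admit a feasible $\bar W$ with $\mu\ge-\varepsilon$.*

*(b) Suppose that $z(S)$ is finite and that the conclusion of Lemma 4 holds at each of its points. Then all sufficiently large widths admit a feasible $\bar W$ with $\mu\ge0$.*

*Proof.* It suffices to find one width, since we can pad $\bar W$ with zero columns. Fix a closed ball $\mathcal B\supset z(\Theta)$. Let $\mathcal H$ be the space of maps $\mathbb R^m\to\mathbb R^d$ whose components are finite linear combinations of $1$ and the units $h(\langle\alpha_j,\cdot\rangle+\beta_j)$.

For non-polynomial $h\in C^2$, networks with one hidden layer approximate every $C^2$ function in the $C^2$ norm on compact sets [22, Theorem 4.1]. In that norm a unit depends continuously on its weights. Since our weights are dense, $\mathcal H$ has the same approximation property.

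*Step 1: gluing.* We prove (b) first. Let $\tau(z)=\operatorname{dist}(z,z(S))$. Take $z'\in z(\Theta)\setminus z(S)$. By (A2), a single $y'\in Y$ is optimal on the whole compact fiber $\{\theta\in\Theta:z(\theta)=z'\}$. By (3), $V(\theta,y')>M(\theta)$ on that fiber. By compactness, the difference has a positive lower bound when $z(\theta)$ lies in a small neighborhood of $z'$.

Together with (10), this yields a finite open cover $(O_j)$ of $z(\Theta)$ and $C^2$ maps $v_j:O_j\to Y$ such that
$$
V(\theta,v_j(z(\theta)))\ge M(\theta)+c\,\tau(z(\theta))^2\qquad\text{whenever }z(\theta)\in O_j .
$$
Take smooth $\chi_j\ge0$ with compact support in $O_j$ and $\sum\chi_j=1$ on $z(\Theta)$. Then $v=\sum\chi_jv_j$ is $C^2$ on $\mathbb R^m$ and maps $z(\Theta)$ into $Y$. By concavity,
$$
V(\theta,v(z(\theta)))\ge M(\theta)+c\,\tau(z(\theta))^2\qquad\text{on }\Theta. \tag{12}
$$

*Step 2: room for error.* Let $\omega(z)=\prod_{z_*\in z(S)}|z-z_*|^2$, so that $c\tau^2\le\omega\le C\tau^2$ on $\mathcal B$. Take $\delta>0$ with $\delta\omega\le1$ on $\mathcal B$, and set $v^\delta=(1-\delta\omega)v$. Suppose a map $w$ satisfies
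$$
|w-v^\delta|\le\delta\,c_Y\,\omega\qquad\text{on }\mathcal B. \tag{13}
$$
At each point of $z(\Theta)$, $w$ is then a convex combination of $v$ and a vector of norm at most $c_Y$, so $w\in Y$. Moreover $|w-v|\le C\delta\tau^2$, with $C$ independent of $\delta$. Since $V$ is Lipschitz on $\Theta\times Y$, inequality (12) shows that $w\circ z$ is a certificate if $\delta$ is small enough. Fix such a $\delta$.

*Step 3: finite width.* We find $w\in\mathcal H$ satisfying (13) by simultaneous approximation and interpolation, as in [4]. Let $\mathcal J$ be the linear map that lists the values and first derivatives of a $C^2$ map at the points of $z(S)$. Its range is finite-dimensional, and $\mathcal J(\mathcal H)$ is a dense subspace of that range. Hence the two coincide, and $\mathcal J$ has a linear right inverse $\mathcal T$ with values in $\mathcal H$.

Choose $w_k'\in\mathcal H$ converging to $v^\delta$ in $C^2(\mathcal B)$, and put
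$$
w_k=w_k'+\mathcal T\mathcal J(v^\delta-w_k')\in\mathcal H .
$$
Then $w_k\to v^\delta$ in $C^2(\mathcal B)$, and $w_k-v^\delta$ vanishes to first order on $z(S)$. Taylor's theorem at the nearest point of $z(S)$ gives
$$
|w_k-v^\delta|\le C\|w_k-v^\delta\|_{C^2(\mathcal B)}\,\tau^2\qquad\text{on }\mathcal B.
$$
So $w_k$ satisfies (13) for large $k$. This proves (b).

For (a), use constant optimal maps near every point of $z(\Theta)$ in Step 1. This gives a smooth $v$ that maps $z(\Theta)$ into $Y$ and satisfies $V(\theta,v(z(\theta)))\ge M(\theta)-\varepsilon/2$. Any $w\in\mathcal H$ within $\delta c_Y$ of $(1-\delta)v$ on $\mathcal B$ maps $z(\Theta)$ into $Y$. For small $\delta$, it loses at most a further $\varepsilon/2$. ∎

### 7.3 Constant Step Sizes

With constant steps, the term $K\eta^2$ in (6) is not summable. We absorb it by adding a cross term to $L_t$, in the spirit of hypocoercivity [24].

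**Lemma 6.** *Let the game be nondegenerate, and let $\bar W$ be feasible with $\mu\ge0$. With exact gradients and a sufficiently small constant step $\eta$,*
$$
\sum_t\mathcal E_t\le2(L_0+1)/\eta\qquad\text{and}\qquad\theta_{t+1}-\theta_t\to0 .
$$

*Proof.* Choose smooth maps $\theta^\circ$ and $U$ on $\mathbb R^n$ that are constant near each $\theta_*\in S$, with values
$$
\theta^\circ=\theta_*,\qquad U=\nabla_yV(\theta_*,\hat y(\theta_*))\,\kappa(\theta_*)^\top .
$$
On $\Theta\times Y$, smoothness and nondegeneracy give
$$
|\theta-\theta^\circ(\theta)|+\|D\theta^\circ(\theta)\|+\|DU(\theta)\|\le Cs(\theta),\qquad s(\theta)\le C\sqrt{\mathcal E(\theta,y)}. \tag{14}
$$
We claim that also
$$
\|\nabla_yV(\theta,y)\kappa(\theta)^\top-U(\theta)\|\le C\sqrt{\mathcal E(\theta,y)}. \tag{15}
$$
Away from $S$, $\mathcal E$ has a positive lower bound, so we may assume that $\theta$ is near some $\theta_*\in S$. Put $\phi=V(\pi\theta,\cdot)$, $\hat y=\hat y(\theta)$, and
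$$
\psi(y)=\phi(\hat y)+\langle\nabla\phi(\hat y),y-\hat y\rangle-\phi(y).
$$
By concavity, $\psi\ge0$ on $\mathbb R^d$. Since $\hat y$ maximizes $\phi$ on $Y$, we have $\psi(y)\le\phi(\hat y)-\phi(y)\le\mathcal E(\theta,y)$ for $y\in Y$.

The first two derivatives of $\psi$ are bounded on the unit neighborhood of $Y$, uniformly in $\theta$. So for a fixed small $\epsilon>0$ and all $y\in Y$,
$$
0\le\psi(y-\epsilon\nabla\psi(y))\le\psi(y)-\tfrac\epsilon2|\nabla\psi(y)|^2 .
$$
Hence $|\nabla_yV(\pi\theta,y)-\nabla_yV(\pi\theta,\hat y)|\le C\sqrt{\mathcal E}$. The quantities $|\theta-\theta_*|$, $|\pi\theta-\theta_*|$ and $|\hat y-\hat y(\theta_*)|$ are all at most $Cs(\theta)$. This proves (15).

Now define
$$
J_t=\langle p_t,\theta_t-\theta^\circ(\theta_t)\rangle-\langle U(\theta_t),W_t\rangle,\qquad\delta_t=|\Delta\theta|+\|\Delta W\| .
$$
Suppose that $L_t\le L_0+1$ and $\eta\le1$. Then $W_t$ is bounded, and by (8) so is $W_{t+1}$. Hence $|J_t|,|J_{t+1}|\le C_1$ and $|\Delta p|\le C\delta_t$, with constants independent of $t$ and $\eta$. Expanding $\Delta J$ gives the identity
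$$
\begin{aligned}
X_t+\eta\,\Delta J={}&\eta\big[\langle\Delta p,\theta_{t+1}-\theta^\circ(\theta_{t+1})\rangle-\langle p_t,\Delta\theta^\circ\rangle\\
&\quad+\langle q_t\kappa_t^\top-U(\theta_t),\Delta W\rangle-\langle\Delta U,W_{t+1}\rangle\big]\\
&-\tfrac12|\Delta\theta|^2-\tfrac1{2\gamma}\|\Delta W\|^2 .
\end{aligned}
$$
On the segment from $\theta_t$ to $\theta_{t+1}$ we have $s\le s(\theta_t)+\delta_t$. By (14) and (15), each term in the bracket is therefore at most $C(\sqrt{\mathcal E_t}+\delta_t)\delta_t$.

With exact gradients, Lemma 1 gives $I_t\le-\mathcal E_t$. For small $\eta$, Young's inequality now yields
$$
\begin{aligned}
\Delta(L+\eta J)&\le-\eta\mathcal E_t+C\eta\big(\sqrt{\mathcal E_t}\,\delta_t+\delta_t^2\big)-c\,\delta_t^2\\
&\le-\tfrac\eta2\mathcal E_t-\tfrac c2\delta_t^2 .
\end{aligned} \tag{16}
$$
Require also $2C_1\eta\le1$. If (16) holds at times $0,\dots,t$, then $L_{t+1}\le L_0+\eta(J_0-J_{t+1})\le L_0+1$. By induction, (16) holds for all $t$. Summing it gives $\sum_t(\eta\mathcal E_t+c\,\delta_t^2)\le2(L_0+1)$, which proves both claims. ∎

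### 7.4 Proofs of the Results in the Main Text

**Proof of Theorem 4.1.** By Lemma 3, the tilted game is nondegenerate for almost every $a$. The tilt does not affect (A1) or (A2). Lemmas 4 and 5(b) give a width $N_0$ from which on there is a feasible $\bar W$ with $\mu\ge0$. This construction involves neither $\gamma$ nor the initialization.

Part (i) is Lemma 2. Nondegeneracy gives $s(\theta_t)^2\le2\mathcal E_t/(\rho c_0^2)$, so (7) gives part (ii). The same inequality and Lemma 6 give the bound in part (iii). In that case $\mathcal E_t\to0$ and $\theta_{t+1}-\theta_t\to0$, and convergence follows as at the end of the proof of Lemma 2. ∎

**Proof of Theorem 4.2.** We have $|\nabla M(\theta)|^2=4\rho^2|\theta-\pi\theta|^2\le8\rho\,\mathcal E(\theta,y)$. The second inequality follows from Lemma 5(a) and (7), with $C=L_0+K$. ∎

**Proof of Proposition 4.3.** The function $F$ is $C^2$ and concave in $W$, and $\max_{\mathcal W}F(\theta,\cdot)=\Phi(\theta)$. So the game $F$ on $\Theta\times\mathcal W$ has critical set $S$. The constant map $\bar W$ is a certificate for it, whatever its weak convexity constant. Projected stochastic GDA on $F$ is scheme (5) for this game with the single feature $1$. Lemma 2 therefore applies. ∎

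**Proof of Theorem 5.1.** The choice $z=r=\nabla_yV$ satisfies (A2). We have $\Phi\ge0$, with equality on $Z$. Therefore
$$
0\le M(\theta)\le\rho\operatorname{dist}(\theta,Z)^2\le\rho\lambda^{-2}|r(\theta)|^2 .
$$

In case (a), $z(S)=\{0\}$. The map $v_*(z)=(1+\rho\lambda^{-2})z$ takes values in $Y$ near $0$, and it satisfies (10) with $c=1$. Lemmas 5(b) and 2 give $\operatorname{dist}(\theta_t,Z)\to0$.

In case (b), take $\bar W=(0,\ (c_Y/\bar r)I)$. This matrix is feasible, and
$$
\mu(\theta)\ge\Big(\frac{c_Y}{\bar r}-\frac\rho{\lambda^2}\Big)|r(\theta)|^2\ge\frac{c_Y}{2\bar r}|r(\theta)|^2 .
$$
Lemma 2 gives $\mu_t\to0$, hence $r(\theta_t)\to0$. For $W_0=0$ we have $2L_0\le\operatorname{dist}(\theta_0,Z)^2+d\,c_Y^2/(\gamma\bar r^2)$. Since $\bar\kappa^2=1+\bar r^2$, inequality (7) gives the stated bound. ∎

**Proof of Proposition 3.1.** Integrating a jointly analytic function against a compactly supported measure gives an analytic function. So $V$ and $z_j(\theta)=\mathbb E_{P_\theta}[f_j]$ are analytic, and (A3) holds in the structure $\mathbb R_{\mathrm{an}}$ [5].

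By Frisch's theorem [8], the ring of germs of real-analytic functions along a compact semianalytic set is Noetherian. We apply this to two ideals. One is generated by the functions $z_j(\theta)-z_j(\theta')$ on $\Theta\times\Theta$. The other is generated by the functions $Dz_j(\theta)\xi$ on $\Theta\times\{|\xi|\le1\}$. For large $m$, each ideal is generated by its members with $j\le m$.

Hence $z(\theta)=z(\theta')$ implies $\mathbb E_{P_\theta}[\varphi]=\mathbb E_{P_{\theta'}}[\varphi]$ for every $\varphi$ in the span of all the $f_j$. Likewise, $Dz(\theta)\xi=0$ implies
$$
D_\theta\mathbb E_{P_\theta}[\varphi]\,\xi=\mathbb E_{\mathcal N}\big\langle\nabla\varphi(G_\theta),D_\theta G_\theta\,\xi\big\rangle=0
$$
for those $\varphi$. The measures $P_\theta$, $\theta\in\Theta$, are supported in one ball, so by density both identities extend to all $\varphi\in C^1$. Taking $\varphi(x)=\partial_{y_i}\ell_1(\langle y,g(x)\rangle)$ for $i=1,\dots,d$ gives the two parts of (A2). ∎
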